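# Prompt Monitoring of Guarded Freeze Specifications over Out-of-order Streams: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which temporal connectives allow real-time specifications with data to be monitored in almost linear time when messages are delayed, reordered, or lost. The specifications are the guarded formulas of metric temporal logic with freeze quantifiers, with nonmetric next and previous. Each time point arrives with all its data and carries at most one tuple per predicate.

Every set of connectives falls into one of three classes. In the first, each fixed formula, with any number of data variables, has a deterministic sound monitor whose amortized time per message is polynomial in the bit length of timestamps and data values. This holds for every arrival order, and no verdict comes later than under the three-valued semantics of Basin, Klaedtke, and Zălinescu. In the second class, such monitors exist for in-order streams, but out-of-order monitoring is at least as hard as detecting triangles in sparse graphs. In the third, in-order monitoring is already that hard. The classes therefore differ in complexity unless triangles can be detected in almost linear time.

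## 1 Introduction

A monitor for a distributed system learns about events late, in an unpredictable order, and sometimes not at all. Basin, Klaedtke, and Zălinescu [8] give a three-valued semantics and an online algorithm for this setting. Their logic MTL$^\downarrow$ extends metric temporal logic with a freeze quantifier, which binds data values to variables. Their algorithm reports a verdict as soon as the semantics yields one.

With data values, the measured running times grow nonlinearly in the event rate, and for some specifications they rise sharply under reordering. Scaling to high event rates is left open in [8]. The successor tool POLÍMON [13] is faster, but shows the same two effects.

The difficulty is that one message can concern many pending verdicts. Consider the specification

$$\downarrow u.\downarrow f.\downarrow h.\ \mathit{upload}(u,f,h)\to\neg\blacklozenge_{[0,60]}\big(\mathit{read}(f)\wedge\blacklozenge_{[1,5]}\mathit{login}(u)\wedge\neg\blacklozenge_{[0,10]}\mathit{scan}(h)\big).$$

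A late *read* event matters to every pending upload of that file, and its effect differs for each user and host. Learning that nothing happened in some period can matter to all uploads. Visiting all affected valuations takes quadratic time in total. Is a polynomial cost per message inherent? If so, is it caused by the data or by the disorder?

In this paper, we answer both questions for *guarded* formulas, on streams with at most one tuple per predicate and time point. Guardedness restricts only nested freeze quantifiers. It holds for the formula above and for the four data policies evaluated in [8]. The answer depends on the temporal connectives. The number of variables, and the way in which atoms share them, do not matter.

Our contributions are as follows. First, for a large class of guarded formulas we give a monitor with polylogarithmic amortized time per message, for timestamps and data values of logarithmic length. The bound does not otherwise depend on the event rate, the number of pending verdicts, or the arrival order. The class contains the formula above and those four policies.

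Second, we show that the permitted sets of connectives are the largest possible, unless triangle detection has an almost linear algorithm. Under the same hypothesis, we identify exactly when disorder turns a tractable set of connectives into an intractable one: this happens when next or previous is combined with a punctual time constraint.

Third, we show that our monitor's habit of sometimes answering *earlier* than the monitor of [8] is essential. Reproducing the timing of [8] exactly is triangle-hard, even for a formula in our class.

Our monitor does not store the truth values of subformulas for pending valuations. It describes the times at which a subformula holds by a constant number of local conditions and half-lines. The half-lines move monotonically as messages arrive. A halving argument detects when they meet, while attending to only polylogarithmically many of their moves.

We proceed as follows. Section 2 fixes the setting, and Section 3 states the classification. Section 4 introduces the semantics that our monitor computes. Sections 5 and 6 present the data structures and the monitor. Section 7 proves the lower bounds. Sections 8 and 9 discuss related work and conclude.

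## 2 Preliminaries

**Formulas.** We use the grammar

$$\varphi::=\mathsf t\mid p(\bar x)\mid\ \downarrow^{r}x.\varphi\mid\neg\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\bullet\varphi\mid\varphi\,\mathsf U_I\,\varphi\mid\varphi\,\mathsf S_I\,\varphi ,$$

where $I\subseteq\mathbb Q_{\ge0}$ is a nonempty interval whose finite endpoints are integers. The Boolean semantics over timed words is the usual point-based one [8]. The quantifier $\downarrow^r x$ binds $x$ to the current content of the register $r$, and we usually omit $r$. The connectives $\bigcirc$ and $\bullet$ are next and previous.

We write $\lozenge_I\varphi$ for $\mathsf t\,\mathsf U_I\,\varphi$ and $\blacklozenge_I\varphi$ for $\mathsf t\,\mathsf S_I\,\varphi$, and we count these as connectives of their own. Some predicates, including equality, are *rigid*: they have a fixed interpretation that is decidable in polynomial time.

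**Observations and streams.** An *observation* is a finite sequence of letters with disjoint, increasing intervals $J_0,J_1,\dots$. A letter is a *time point*, whose interval is a single timestamp, or a *gap*, about which nothing is known. A time point carries a value for each register and at most one tuple for each nonrigid predicate.

The initial observation is the gap $[0,\infty)$. A *message* inserts at most one time point into a gap, thereby splitting it, and then removes any number of bounded gaps. Removing a gap declares that it contains no time point. A *stream* is a sequence of messages. It is *in order* if, after every message, the last letter is the only gap.

Compared with the general model of [8], we thus assume that time points arrive with all their data and have at most one tuple per predicate. The experiments of [8] satisfy both assumptions.

A timed word *refines* an observation if it contains the observation's time points and all its other time points lie in gaps.

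**Three-valued semantics.** The connectives act on $\{\mathsf t,\mathsf f,\bot\}$ as in strong Kleene logic. They are monotone in the order given by $\bot\prec\mathsf t$ and $\bot\prec\mathsf f$. We recall from [8] the value $[\![\alpha]\!](i,\nu)$ at position $i$ under a partial valuation $\nu$.

An atom is $\bot$ at gaps and whenever one of its variables is undefined. At a gap, $\downarrow x$ makes $x$ undefined. Let $\mathit{tp}(i)$ be $\mathsf t$ for time points and $\bot$ for gaps. For $j\ge i$, let $\mathit{mc}_I(j,i)$ be $\mathsf t$ if all nonnegative elements of $J_j-J_i$ lie in $I$, $\mathsf f$ if none does, and $\bot$ otherwise. Omitting $\nu$,

$$[\![\alpha\,\mathsf U_I\,\beta]\!](i)=\bigvee_{j\ge i}\Big(\mathit{tp}(j)\wedge \mathit{mc}_I(j,i)\wedge[\![\beta]\!](j)\wedge\bigwedge_{i\le k<j}\big(\mathit{tp}(k)\to[\![\alpha]\!](k)\big)\Big),$$

$$[\![\bigcirc\alpha]\!](i)=\big([\![\alpha]\!](i)\wedge\neg\mathit{tp}(i)\big)\vee\big([\![\alpha]\!](i{+}1)\wedge\mathit{tp}(i)\wedge\mathit{tp}(i{+}1)\big)\vee\big([\![\alpha]\!](i{+}2)\wedge\neg\mathit{tp}(i{+}1)\big).$$

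Disjuncts for nonexistent positions are dropped. The past connectives are symmetric.

**Monitors.** A monitor for a closed formula $\varphi$ outputs verdicts $(\tau,v)$, where $\tau$ is a timestamp and $v\in\{\mathsf t,\mathsf f\}$. We use three notions from [8, Section 3.4].

- The monitor is *sound* if, whenever it outputs $(\tau,v)$, the formula $\varphi$ has value $v$ at $\tau$ in every timed word that refines the current observation.
- It is *observationally complete* if, whenever $[\![\varphi]\!]$ is Boolean at a time point, it outputs that verdict before reading the next message.
- It is *observationally sound* if it outputs only verdicts given by $[\![\varphi]\!]$. This implies soundness [8].

We call a monitor *prompt* if it is sound and observationally complete.

**Complexity.** The formula is fixed. Data values have $b$ bits, and timestamps are multiples of $2^{-b}$ below $2^b$. We use a RAM with $O(b)$-bit words. All hidden constants, including the exponent in $\mathrm{poly}(b)$, may depend on the formula. A monitor is *fast* if it is deterministic and, for every $n$, processes the first $n$ messages in time $n\cdot\mathrm{poly}(b)$.

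A monitoring task is *triangle-hard* if, for every $\varepsilon>0$, solving it in time $O(n^{1+\varepsilon})$ for $b=O(\log n)$ yields an $O(m^{1+\varepsilon})$ algorithm for detecting a triangle in a graph with $m$ edges. The *triangle hypothesis* [1] says that for some $\varepsilon>0$ there is no such algorithm. The classical bound [3] is $O(m^{2\omega/(\omega+1)})$, where $\omega$ is the matrix multiplication exponent, so its exponent is at least $4/3$. We do not use the recently refuted 3SUM and APSP hypotheses [2].

## 3 The Classification

A *block* $\downarrow\bar z.\delta$ is a maximal sequence of freeze quantifiers together with its body $\delta$.

**Definition 3.1.** A formula is *guarded* if each of its blocks satisfies one of the following conditions.

- (G1) The block is closed.
- (G2) Its body is $g\wedge\gamma$ or $g\to\gamma$, where $g$ is a nonrigid atom that contains all free variables of the block.
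- (G3) It contains no temporal connective and no rigid predicate other than equality.

**Definition 3.2.** Temporal connectives have the following *kinds*. A connective may have two kinds, and those with $I=\{0\}$ have none.

| Kind | Connectives |
|---|---|
| step | $\bigcirc$ and $\bullet$ |
| jump | $\lozenge_I,\blacklozenge_I,\mathsf U_I,\mathsf S_I$ with $I$ a singleton |
| unbounded | $\lozenge_I,\blacklozenge_I,\mathsf U_I,\mathsf S_I$ with $I$ unbounded |
| window | $\lozenge_I,\blacklozenge_I$ with $I$ bounded and not a singleton; $\mathsf U_I,\mathsf S_I$ with $\inf I>0$ |
| tight | $\mathsf U_I,\mathsf S_I$ with $\inf I=0$ |

**Theorem 3.3.** *Let $\varphi$ be a closed guarded formula such that*

1. *no tight connective lies in the scope of a temporal connective, and*
2. *the kinds window and unbounded do not both occur.*

*Then $\varphi$ has a fast prompt monitor for in-order streams. If, in addition,*

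3. *the kinds step and jump do not both occur,*

*then $\varphi$ has a fast prompt monitor for all streams.*

**Example 3.4.** Consider the policies (P1) to (P4) of [8]. We drop their outermost "always", so that each time point gets its own verdict. All four satisfy conditions 1 to 3.

The policies (P1), (P2), and (P4) use only windows, and their inner blocks satisfy (G2). For instance, (P4) is

$$\downarrow c.\downarrow t.\downarrow a.\ \mathit{trans}(c,t,a)\wedge a>2000\to\neg\lozenge_{[0,6]}\neg\downarrow t'.\downarrow a'.\big(\mathit{trans}(c,t',a')\to\lozenge_{[0,3]}\mathit{report}(t')\big).$$

The policy (P3) has a single weak until, no window, and an inner block that satisfies (G3). ◁

**Theorem 3.5.** *Let $\mathcal O$ be a set of temporal connectives from Section 2, and consider the closed guarded formulas over $\mathcal O$.*

- (a) *If $\mathcal O$ has the kind tight, or both kinds window and unbounded, then prompt monitoring of some formula is triangle-hard on in-order streams.*
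- (b) *If (a) does not apply and $\mathcal O$ has both kinds step and jump, then every formula has a fast prompt monitor for in-order streams, but prompt monitoring of some formula is triangle-hard on arbitrary streams.*
- (c) *In all other cases, every formula has a fast prompt monitor for all streams.*

*The hard formulas have two variables and a single block.*

The upper bounds follow from Theorem 3.3, which we prove in Sections 4 to 6. The lower bounds are Lemmas 7.1 and 7.2.

## 4 A Dense Semantics for Monitoring

The semantics $[\![\cdot]\!]$ gives a formula one value on an entire gap. We refine it by evaluating formulas at every time $t\in\mathbb Q_{\ge0}$.

Let $T$ be the set of timestamps of the observation, and let $G$ be the union of its gaps. Let $\Lambda$ be the set of positive times in the last gap. For a time $t$, put $\mathit{at}(t)=\mathsf t$ on $T$, $\bot$ on $G$, and $\mathsf f$ elsewhere. Put $\mathit{last}(t)=\bot$ on $\Lambda$ and $\mathsf f$ elsewhere.

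We define $\langle\alpha\rangle(t,\nu)$ as follows. Outside $T$, atoms are $\bot$ and $\downarrow x$ makes $x$ undefined. On $T$, atoms and freeze quantifiers are treated as in Section 2, with one improvement: a nonrigid atom is $\mathsf f$ as soon as no tuple of its predicate agrees with $\nu$ at the places where $\nu$ is defined. The Boolean connectives and the constant $\mathsf t$ are evaluated pointwise. Omitting $\nu$,

$$\langle\alpha\,\mathsf U_I\,\beta\rangle(t)=\bigvee_{s\in t+I}\Big(\mathit{at}(s)\wedge\langle\beta\rangle(s)\wedge\bigwedge_{t\le u<s}\big(\mathit{at}(u)\to\langle\alpha\rangle(u)\big)\Big),$$

$$\langle\bigcirc\alpha\rangle(t)=\bigvee_{s>t}\Big(\mathit{at}(s)\wedge\langle\alpha\rangle(s)\wedge\bigwedge_{t<u<s}\neg\mathit{at}(u)\Big).$$

The past connectives are symmetric, except that $\langle\bullet\alpha\rangle(t)$ has the additional disjunct

$$\mathit{last}(t)\wedge\bigvee_{s\ge t}\langle\alpha\rangle(s).\tag{1}$$

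This disjunct gives up some precision in the last gap. We need it only for the in-order bound in Theorem 3.5(b).

**Lemma 4.1.**

- (a) *The value $\langle\alpha\rangle(t,\nu)$ can only increase with respect to $\preceq$ when a message arrives or $\nu$ is extended.*
- (b) *If $\varphi$ is closed and $\langle\varphi\rangle$ is Boolean at $\tau\in T$, then $\varphi$ has this value at $\tau$ in every refining timed word.*
- (c) *$[\![\alpha]\!](i,\nu)\preceq\langle\alpha\rangle(t,\nu)$ for all $t\in J_i$.*

*Proof.* (a) The values of $\mathit{at}$, of $\mathit{last}$, and of atoms can only increase, and frozen variables can only become defined. Kleene's connectives, including the infinitary ones, are monotone.

(b) Regard a timed word as an infinite observation without gaps. The argument for (a) also covers the passage to it. In a timed word, $\mathit{last}$ is $\mathsf f$ everywhere and $\mathit{at}$ is $\mathsf f$ outside the timestamps. Hence, at timestamps, the clauses reduce to the Boolean semantics.

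(c) We use induction on $\alpha$. Only the temporal cases need an argument.

Suppose that $[\![\alpha\,\mathsf U_I\,\beta]\!](i)=\mathsf t$, with witness $j$. Then $j$ is a time point, and its timestamp $s$ lies in $t+I$. Every $u\in[t,s)$ with $\mathit{at}(u)\ne\mathsf f$ lies in some $J_k$ with $i\le k<j$, where $\alpha$ is $\mathsf t$. So the disjunct for $s$ is $\mathsf t$.

Suppose that the value is $\mathsf f$, and let $s\in(t+I)\cap J_j$. Then $\mathit{mc}_I(j,i)\ne\mathsf f$. Hence $\beta$ is $\mathsf f$ at $j$, or $\alpha$ is $\mathsf f$ at a time point $k$ with $i\le k<j$. The timestamp of such a $k$ lies in $[t,s)$. In both cases, the disjunct for $s$ is $\mathsf f$.

If $[\![\bigcirc\alpha]\!](i)=\mathsf t$, then $i$ and $i+1$ are time points and $\alpha$ is $\mathsf t$ at $i+1$, so the claim holds. Suppose that the value is $\mathsf f$. Take $s>t$ in $T\cup G$ with $(t,s)\cap T=\emptyset$. Since no two gaps are consecutive, there are three possibilities: $s\in J_i$ and $i$ is a gap; $s\in J_{i+1}$; or $s\in J_{i+2}$ and $i+1$ is a gap. In each of them, the corresponding disjunct of $[\![\bigcirc\alpha]\!](i)$ forces $\alpha$ to be $\mathsf f$ there.

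The past cases are symmetric. For (1), note that if $[\![\bullet\alpha]\!]$ is $\mathsf f$ at the last gap, then so is $[\![\alpha]\!]$. ∎

A monitor that immediately reports the Boolean values of $\langle\varphi\rangle$ on $T$ is therefore prompt.

**Lemma 4.2.** *For every $\alpha$ whose intervals are all bounded, there are a truth value $c(\alpha)$ and an integer $d$ such that $c(\alpha)\preceq\langle\alpha\rangle(t,\nu)$ always holds, with equality if $[t-d,t+d]\subseteq G$.*

*Proof.* Let $c(\mathsf t)=\mathsf t$. Let $c$ be $\bot$ on atoms, commute with $\neg$ and $\vee$, and ignore freeze quantifiers. For a temporal formula whose last operand is $\beta$, let $c$ be $\bot\wedge c(\beta)$.

We use induction, and only the temporal case needs comment. If $c(\beta)=\mathsf f$, then $\beta$ is $\mathsf f$ everywhere, and so is the temporal formula. Otherwise, increase the constant $d$ of $\beta$ by $\sup I$, or by $1$ for a step. If $[t-d,t+d]\subseteq G$, then no disjunct is $\mathsf t$. The disjunct for any $s$ at a distance in $I$, or for any sufficiently close $s$ in the case of a step, is $\bot$. ∎

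## 5 Watching Sets of Times

### 5.1 Watches and Rays

Consider a Boolean condition on the current observation that changes at most once along the stream. A *watch* for it is a process that can be started at any moment. It returns the current value, and it signals the change while the responsible message is being processed.

A watch may start other watches, and it runs only when it is started or signalled. Its *cost* is its running time over the entire stream, including the cost of the watches it starts. The condition is *watchable* if it has a watch of cost $\mathrm{poly}(b)$.

All watches share an index, described in Section 5.2, whose maintenance we count separately. For each message, we first update the index and then run the signalled watches, innermost first. Thus no watch sees an intermediate state.

A *moving set* is a subset of $\mathbb Q_{\ge0}$ that depends on the current observation and changes monotonically. It has *sign* $-$ if it only grows and sign $+$ if it only shrinks. A constant set has both signs. The basic examples are

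$$D^-=T\qquad\text{and}\qquad D^+=T\cup G .$$

A moving set $S$ is *watchable* if the condition $S\cap J\ne\emptyset$ is watchable for every fixed interval $J$. A *ray* is a moving set $H$ that is always upward closed or always downward closed, and for which $t\in H$ is watchable for every fixed $t$.

All numbers below have $b+O(1)$ bits on either side of the binary point. Such a grid divides $\mathbb Q_{\ge0}$ into $2^{O(b)}$ *slots*, namely the grid points and the maximal open intervals that avoid them. Every set that we use is a union of slots. The next lemma queries rays on a grid that is one bit finer. This is harmless, since its applications are nested to a depth that depends only on the formula.

**Lemma 5.1.** *If $S$ is watchable and $H$ is a ray of the same sign, then $S\cap H$ is watchable.*

*Proof.* By symmetry, let $H$ be upward closed. We may replace $J$ by the union of the slots that it meets. If $J$ is a single slot, it suffices to watch whether $S$ meets $J$ and whether a point of $J$ is in $H$.

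Otherwise, split the slots of $J$ into a left half $J'$ and a right half $J''$. Watch the two bits

$$\eta=[H\cap J'\ne\emptyset]\qquad\text{and}\qquad\mu=[S\cap J''\ne\emptyset].$$

The first is a membership test for a point in the last slot of $J'$. They determine whether $S\cap H$ meets $J$ as follows.

| $(\eta,\mu)$ | Does $S\cap H$ meet $J$? |
|---|---|
| $(1,1)$ | yes, because $J''\subseteq H$ |
| $(0,0)$ | no |
| $(1,0)$ | exactly if it meets $J'$ |
| $(0,1)$ | exactly if it meets $J''$ |

We recurse into a half only when the table first asks for it. Both bits move in the same direction, so at most one of the states $(1,0)$ and $(0,1)$ ever occurs. Over the entire stream, the recursion therefore follows a single path of length $O(b)$, and it starts $O(b)$ watches. After each of their signals, we reevaluate the path and extend it if necessary. ∎

### 5.2 Local Sets

We next handle conditions that depend on a bounded number of time points.

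Let $\mathrm{nx}(t)=\min(D^+\cap(t,\infty))$ and $\mathrm{pv}(t)=\max(D^+\cap[0,t))$, where $\max\emptyset=-1$. These values are undefined exactly when the times immediately to the right, or respectively to the left, of $t$ lie in a gap. Once defined, they are timestamps or $-1$, and they never change.

An *address* is a sequence of at most $|\varphi|$ moves. A move is $\mathrm{nx}$, $\mathrm{pv}$, or $t\mapsto t\pm c$, where $\{c\}$ is the interval of a jump in $\varphi$. The *record* of a time $t$ has one field for each address $\pi$, including the empty one.

- The field is *blank* if $\pi(t)$ is undefined or lies in $G$.
- It holds the registers and tuples at $\pi(t)$ if $\pi(t)\in T$.
- It is *void* otherwise. In particular, it is void if a move leads below $0$.

Each time point may also have a constant number of *attributes*, which are supplied in Section 6. An attribute is a truth value that can change only from $\bot$ to a Boolean value. A field that holds a time point also holds its attributes.

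The *weight* of a record is the number of its nonblank fields plus the number of Boolean attributes in them. Every change to the record of a time increases its weight.

The *shape* of a record is obtained by erasing its data values and retaining only the equalities between them. The *type* of a record and a partial valuation $\nu$ consists of the shape, the domain of $\nu$, and the equalities between the record's data values and the values of $\nu$. There are $O(1)$ types.

A moving set $L$ is *local* for $\nu$ if there is a fixed set $\Theta$ of types such that, at every moment, $t\in L$ exactly when the type of $t$'s record and $\nu$ belongs to $\Theta$. For example, $D^-$ and $D^+$ are local.

**Lemma 5.2.** *Given the changes of the attributes, an index can be maintained in total time $n\cdot\mathrm{poly}(b)$ such that every local set, for every $\nu$, is watchable.*

*Proof.* *Maintaining the records.* Let $c$ be the largest jump constant, or $0$ if there is none. Cut $\mathbb Q_{\ge0}$ at the points $\tau+j$, for $\tau\in T\cup\{0\}$ and integers $|j|\le c|\varphi|$. The *pieces* are the cut points and the remaining open intervals. Records are constant on pieces. Indeed, the initial shifts of an address never move a timestamp or $0$ into the interior of a piece, and $\mathrm{nx}$ and $\mathrm{pv}$ are constant or undefined between consecutive points of $T\cup\{0\}$.

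Each message creates $O(1)$ pieces, and the record of a piece changes $O(1)$ times. So there are $O(n)$ changes in total.

To find them, follow each address from a representative time of each new piece. The evaluation can be blocked at a time $u$, either because a gap adjoins $u$ in the direction of the next move, or because the address ends at $u\in G$. Store blocked evaluations in search trees, ordered by $u$ and separated by the reason for blocking. A range search retrieves those that an insertion or removal unblocks. Each evaluation is resumed $O(1)$ times. Changes of attributes are passed on through pointers from time points to the fields that hold them.

*Keys.* A *key* consists of a shape, a set $V$ of variables, and one token for each pair $(a,x)$ of a data place $a$ of the shape and a variable $x\in V$. A token is either $(=,d)$ for a data value $d$, or $(\ne,j,\beta)$ for a bit position $j$ and a bit $\beta$.

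- A record *has* the key if it has that shape and, for each pair $(a,x)$, the value at $a$ equals $d$ or has $j$th bit $\beta$, according to the token.
- A valuation $\nu$ *has* the key if its domain is $V$ and, for each pair $(a,x)$, the value $\nu(x)$ equals $d$ or has $j$th bit $1-\beta$, according to the token.

Each record and each valuation has $\mathrm{poly}(b)$ keys. A key determines a type. A record and a valuation have a given type exactly when they share a key of that type.

Let $X_K$ be the set of times whose record has the key $K$. A local set for $\nu$ is then

$$L=X_{K_1}\cup\dots\cup X_{K_k},$$

where $K_1,\dots,K_k$ are the keys of $\nu$ whose type is in $\Theta$, and $k\le\mathrm{poly}(b)$.

*The index.* For each key in use, store the maximal intervals of $X_K$ in a search tree. A watch may register an interval $J$ at $K$ and wait either until $X_K$ meets $J$ or until $X_K$ misses $J$. We store registered intervals as pairs of endpoints in priority search trees. These support updates in logarithmic time, and they report the points in a quadrant in logarithmic time plus the size of the output [14].

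After all changes due to a message have been made, we signal and delete the following registrations.

- For each interval added to $X_K$: those that wait to meet $X_K$ and intersect this interval.
- For each interval removed from $X_K$: those that wait to miss $X_K$ and are contained in the maximal $X_K$-free interval around it.

Both are quadrant queries. Each reported registration is charged to its watch. The remaining work is $\mathrm{poly}(b)$ per change of a record.

*Watching $L\cap J\neq\emptyset$.* If $L$ grows, wait until any $X_{K_i}$ meets $J$.

If $L$ shrinks, sort the keys by the weight of their shapes. For $i=1,\dots,k$ in turn, wait until $X_{K_i}$ misses $J$. While we are waiting, $L$ meets $J$. It remains to show that a key that we have passed never meets $J$ again, which we do by induction on $i$. A time $t\in J$ can enter $X_{K_i}$ only through a change of its record. Since $L$ shrinks, $t$ was in $L$ before this change, with a record of smaller weight. It was then in some $X_{K_j}$ with $j<i$, contrary to the induction hypothesis. ∎

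### 5.3 Tame Sets

Fix $\nu$. A moving set is *tame with sign $\sigma$* if it is given as a union of $O(1)$ *terms*, each of which is the intersection of a local set and $O(1)$ rays, all of sign $\sigma$. By Lemmas 5.1 and 5.2, **every tame set is watchable**.

Tame sets of the same sign are closed under union and intersection. The complement of a tame set is tame with the opposite sign. Fixed intervals are tame. A watchable condition can be regarded as a ray that is either empty or all of $\mathbb Q_{\ge0}$.

For $S\subseteq D^\sigma$, put

$$N(S)=\{t: \text{there is } s\in S\text{ with } s>t\text{ and }(t,s)\cap D^{-\sigma}=\emptyset\},$$

and define $P(S)$ symmetrically for the past. The next lemma is the only place where the arrival order matters.

**Lemma 5.3.** *Suppose that $\varphi$ has no jump or that the stream is in order. Let $S\subseteq D^\sigma$ be tame with sign $\sigma$. Then $N(S)$ is tame with sign $\sigma$. Moreover, some tame set $\tilde P(S)$ of sign $\sigma$ agrees with $P(S)$, except possibly on $\Lambda$ when $\sigma=+$, and is contained in the ray*

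$$Q(S)=\{t:\text{there is } s\in S\text{ with }(s,t)\cap D^{-\sigma}=\emptyset\}.$$

Here and below, $(s,t)$ is empty if $s\ge t$.

*Proof.* The operations $N$, $P$, and $Q$ distribute over unions. So let $S=L\cap K$, where $L\subseteq D^\sigma$ is local and $K$ is an intersection of rays, hence convex. Define

$$H_1=\{t:S\cap(t,\infty)\ne\emptyset\},\qquad H_2=\{t:\text{there is } s\in S\text{ with }(t,s)\cap D^{-\sigma}=\emptyset\}.$$

Both are rays of sign $\sigma$. For $H_2$, membership of $t$ means that $S$ meets the ray $\{s:(t,s)\cap D^{-\sigma}=\emptyset\}$, which is watchable by Lemma 5.1.

Let $L'$ contain the times $t$ with $\mathrm{nx}(t)\in L$ and, if $\sigma=+$, also those where $\mathrm{nx}(t)$ is undefined. This set is local with sign $\sigma$, and its addresses are one move longer than those of $L$. We claim that

$$N(S)=L'\cap H_1\cap H_2 .$$

Let $s$ witness $t\in N(S)$. Then $t\in H_1\cap H_2$. If $\mathrm{nx}(t)$ is defined, it equals $s$. If it is undefined, then $(t,s)$ meets $G$, which forces $\sigma=+$. In both cases, $t\in L'$.

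Conversely, let $t\in L'\cap H_1\cap H_2$, with witnesses $s_1$ for $H_1$ and $s_2$ for $H_2$. If $s_2>t$, then $s_2$ witnesses $t\in N(S)$. Otherwise, $s_2\le t<s_1$, and so $(t,s_1]\subseteq K$. If $\mathrm{nx}(t)$ is defined, it lies in $L\cap(t,s_1]$ and is a witness. In the remaining case, $\sigma=+$ and a gap adjoins $t$ on the right.

- If the stream is in order, no timestamp follows $t$. So $s_1$ is a witness.
- If there are no jumps, then every positive time in a gap has the all-blank record. Initially, $s_1$ had this record, and it was in $L$ because $L$ shrinks. Hence $L$ always contains all positive times in gaps. Any time slightly greater than $t$ is a witness.

For the past, let $\tilde P(S)$ be the mirror image of $L'\cap H_1\cap H_2$. The mirror image of $H_2$ is $Q(S)$. The argument is the same, with the positive time $s_2$ in place of $s_1$ in the second item. Only the first item has no mirror image, and it concerns only $\sigma=+$ and $t\in\Lambda$. ∎

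## 6 The Monitor

Throughout this section, $\varphi$ satisfies conditions 1 and 2 of Theorem 3.3, and either it satisfies condition 3 or the stream is in order.

### 6.1 Attributes

We rewrite each block $\downarrow\bar z.(g\to\gamma)$ satisfying (G2) as $\neg\downarrow\bar z.(g\wedge\neg\gamma)$, which changes none of the semantics. We give closed blocks the guard $g=\mathsf t$. Every block not covered by (G3) now has the form $\theta=\ \downarrow\bar z.(g\wedge\gamma)$.

Let $\tau\in T$, and let $V$ be a set of free variables of $\theta$. The valuation $\nu_{\tau,V}$ maps $\bar z$ to the register values at $\tau$. It maps each $x\in V$ to the entry of the guard's tuple at $\tau$ in the first place where $x$ occurs in $g$. We give $\tau$ the attribute

$$A_{\theta,V}(\tau)=\langle\gamma\rangle(\tau,\nu_{\tau,V}).$$

If the guard's predicate has no tuple at $\tau$, the attribute is $\mathsf f$. By Lemma 4.1(a), attributes change only from $\bot$ to a Boolean value.

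Now let $\nu$ be any partial valuation, and let $V$ be the set of free variables of $\theta$ on which it is defined. Let $\nu'$ be $\nu$ with $\bar z$ frozen at $\tau$. Unless the guard is $\mathsf f$ under $\nu'$, the valuations $\nu'$ and $\nu_{\tau,V}$ agree on the free variables of $\gamma$. Hence

$$\langle\theta\rangle(\tau,\nu)=\langle g\rangle(\tau,\nu')\wedge A_{\theta,V}(\tau).\tag{2}$$

The right-hand side is determined by the type of $\tau$'s record and $\nu$.

### 6.2 Truth Sets

Define the moving sets

$$\langle\alpha\rangle^-_\nu=\{t:\langle\alpha\rangle(t,\nu)=\mathsf t\}\qquad\text{and}\qquad\langle\alpha\rangle^+_\nu=\{t:\langle\alpha\rangle(t,\nu)\ne\mathsf f\}.$$

By Lemma 4.1(a), their signs are $-$ and $+$, respectively.

**Lemma 6.1.** *Let $\alpha$ be a subformula of $\varphi$, and suppose that the records contain the attributes of all blocks in $\alpha$. Let $R$ be an interval that has length $O(1)$ if $\varphi$ contains a window, and that is a singleton if $\alpha$ contains a tight connective. Then $R\cap\langle\alpha\rangle^\sigma_\nu$ is tame with sign $\sigma$, for all $\nu$ and $\sigma$.*

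*Proof.* We use induction on $\alpha$. The construction is effective in time $\mathrm{poly}(b)$, where rays are represented by the procedures that start their watches. Each connective lengthens the addresses by at most one move.

*Nontemporal cases.* The sets for $\mathsf t$, for atoms, and for blocks satisfying (G3) are local. For a rigid atom, we evaluate the predicate on $\nu$ once to select $\Theta$. Disjunction is union, and $\langle\neg\alpha\rangle_\nu^\sigma$ is the complement of $\langle\alpha\rangle_\nu^{-\sigma}$.

Consider $\theta=\ \downarrow\bar z.(g\wedge\gamma)$. Let $\ell(t)$ be $\langle\theta\rangle(t,\nu)$ on $T$ and $\bot$ elsewhere. By (2), the sets $L^-=\{t:\ell(t)=\mathsf t\}$ and $L^+=\{t:\ell(t)\ne\mathsf f\}$ are local.

Let $\nu_0$ be $\nu$ with $\bar z$ undefined. Outside $T$, the value of $\theta$ is $\langle g\wedge\gamma\rangle(t,\nu_0)$. On $T$, this expression is at most $\ell(t)$, by Lemma 4.1(a). Hence

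$$\langle\theta\rangle^-_\nu=L^-\cup\langle g\wedge\gamma\rangle^-_{\nu_0}\qquad\text{and}\qquad\langle\theta\rangle^+_\nu=L^+\cap\langle g\wedge\gamma\rangle^+_{\nu_0}.$$

The induction hypothesis applies, since sets that are local for $\nu_0$ are local for $\nu$.

*Until and since.* We treat $\alpha\,\mathsf U_I\,\beta$, as since is symmetric. By condition 1, the operands contain no tight connective. If $\varphi$ has no window, let $R'=\mathbb Q_{\ge0}$. Otherwise, $I$ is bounded by condition 2, and we let $R'=R+[0,\sup I]$. By induction, the sets

$$S=R'\cap D^\sigma\cap\langle\beta\rangle^\sigma_\nu\qquad\text{and}\qquad F=(R'\cap D^{-\sigma})\setminus\langle\alpha\rangle^\sigma_\nu$$

are tame, with signs $\sigma$ and $-\sigma$. For each $e$, the set $E_e=\{s:[e,s)\cap F=\emptyset\}$ is a ray of sign $\sigma$. A time $t\in R$ lies in $\langle\alpha\,\mathsf U_I\,\beta\rangle^\sigma_\nu$ exactly when

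$$S\cap E_t\cap(t+I)\ne\emptyset.\tag{3}$$

If $I=\{0\}$, this says that $t\in S$. If the connective is tight, then $R=\{t\}$ and (3) is a single watchable condition. In both cases, we are done.

In the remaining cases, we first remove the dependence of $E_t$ on $t$. If the connective is $\lozenge_I$, then $F=\emptyset$, and we put $S'=S$. Otherwise, $\inf I\ge1$, so the connective is a window and $R$ has length $O(1)$. Cover $R$ by $O(1)$ *cells* $[e-\frac12,e)$, and treat each cell separately. For $t$ in this cell, $t+I$ lies to the right of $e$. Thus (3) is equivalent to

$$[t,e)\cap F=\emptyset\qquad\text{and}\qquad S'\cap(t+I)\ne\emptyset,\quad\text{where }S'=S\cap E_e .$$

The first condition defines a ray of sign $\sigma$, and $S'$ is tame.

It remains to treat $W=\{t:S'\cap(t+I)\ne\emptyset\}$.

- If $I$ is unbounded, then $W$ is downward closed, so it is a ray.
- If $I=\{c\}$, then $W$ is a translate of $S'$. Rays translate to rays. The local parts of the terms can be taken inside $D^\sigma$, and they translate to local sets by prefixing the move $t\mapsto t+c$ to their addresses.
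- Otherwise, the connective is a window, and we work on one cell $[e-\frac12,e)$. Since $I$ has length at least $1$, the point $h=e+\inf I$ is interior to $t+I$ for every $t$ in the cell. Let $I^\uparrow$ be $I$ without its upper bound, and let $I^\downarrow$ be $I$ without its lower bound, extended to $-\infty$. On the cell, $W$ is the union of
$$\{t:S'\cap[0,h)\cap(t+I^\uparrow)\ne\emptyset\}\quad\text{and}\quad\{t:S'\cap[h,\infty)\cap(t+I^\downarrow)\ne\emptyset\}.$$
The first set is downward closed and the second is upward closed. Both are rays, because $S'$ is watchable.

*Next.* Since $\varphi$ contains a step, the hypothesis of Lemma 5.3 holds. We have $\langle\bigcirc\alpha\rangle^\sigma_\nu=N(S)$, where $S=D^\sigma\cap\langle\alpha\rangle^\sigma_\nu$. If $\varphi$ has no window, then $S$ is tame by induction, and Lemma 5.3 applies.

Otherwise, we know only that $S$ is tame on intervals of length $O(1)$. We may assume that $R$ is closed, with right endpoint $r$. For $t\in R$,

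$$t\in N(S)\iff t\in N(S\cap R)\ \text{ or }\ \big((t,r]\cap D^{-\sigma}=\emptyset\text{ and }r\in N(S)\big).$$

The set $N(S\cap R)$ is tame, and the condition on $(t,r]$ defines a ray. It therefore suffices to show that the monotone condition $r\in N(S)$ is watchable.

Take $d$ from Lemma 4.2 for $\alpha$, and let $J=(r,r+2d+2]$. We claim that as long as $D^+$ meets $J$, the condition is equivalent to $r\in N(S\cap J)$, which is watchable. This is clear if $J$ contains a timestamp. Otherwise, $J\subseteq G$. For $\sigma=-$, both conditions are then false. For $\sigma=+$, the condition $r\in N(S)$ implies $S\ne\emptyset$, and hence $c(\alpha)\ne\mathsf f$. By Lemma 4.2, the midpoint of $J$ is then in $S$, and it is a witness.

We also watch whether $D^+$ meets $J$. Once it does not, $\mathrm{nx}(r)$ is defined and final, and the condition becomes $\mathrm{nx}(r)\in S$. We then start a watch for this, using the induction hypothesis for the range $\{\mathrm{nx}(r)\}$.

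*Previous.* We mirror the construction, using $\tilde P$ in place of $N$. If the mirrored interval $J$ reaches $0$, we clip it there, and no witness is lost. For the single condition $r\in P(S\cap J)$, we watch directly whether $S\cap J$ meets the ray $\{s:(s,r)\cap D^{-\sigma}=\emptyset\}$. We obtain a tame set $Z$ that is correct on $R$, except possibly on $\Lambda$ when $\sigma=+$.

Let $\sigma=+$. By (1), a time $t\in\Lambda$ belongs to $\langle\bullet\alpha\rangle^+_\nu$ exactly when $S$ meets $[\inf\Lambda,\infty)$, that is, when $t\in Q(S)$. The set $\Lambda$ is a ray of sign $+$, since a positive $t$ lies in it exactly when $T\cap[t,\infty)=\emptyset$.

If $\varphi$ has no window, then $Z\subseteq Q(S)$, so $Z\cup(\Lambda\cap Q(S))$ is correct on $R$. If $\varphi$ has a window, we use Lemma 4.2. Either $c(\alpha)=\mathsf f$ and the required set is empty, or $S$ always meets the last gap and $Z\cup\Lambda$ is correct on $R$. ∎

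### 6.3 Correctness and Running Time

*Proof of Theorem 3.3.* Let $\Gamma$ consist of $\varphi$ and the formulas $\gamma$ of the blocks $\downarrow\bar z.(g\wedge\gamma)$. For each $\gamma\in\Gamma$, keep a separate index as in Lemma 5.2, whose records contain the attributes of the blocks in $\gamma$.

For each message, process the members $\gamma$ of $\Gamma$ in order of increasing size, as follows.

1. Update the index of $\gamma$ with the message and with the attribute values obtained from the smaller formulas.
2. Run the signalled watches of this index.
3. If the message inserts a timestamp $\tau$, start watches for $\tau\in\langle\gamma\rangle^-_\nu$ and $\tau\in\langle\gamma\rangle^+_\nu$. Here $\nu$ ranges over the valuations $\nu_{\tau,V}$ of the block, or is empty if $\gamma=\varphi$.

The watches in step 3 exist by Lemma 6.1 with $R=\{\tau\}$. By induction on the size of $\gamma$, they deliver the current values of all attributes and of $\langle\varphi\rangle$ on $T$. The monitor outputs each value of $\langle\varphi\rangle$ when it becomes Boolean. By Lemma 4.1(b) and (c), it is prompt.

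There are $O(1)$ indexes, each maintained in time $n\cdot\mathrm{poly}(b)$. Step 3 starts $O(n)$ watches, each of cost $\mathrm{poly}(b)$. Hence the monitor is fast. ∎

## 7 Lower Bounds

Fix a simple graph with vertices $1,\dots,k$, with $m$ edges, and without isolated vertices. All our reductions use the following ingredients.

- For each edge $\{u,u'\}$, a *query* is a time point whose two registers hold $u$ and $u'$. The registers of the other time points hold $0$, unless stated otherwise.
- For each vertex $v$, the *segment* of $v$ has one time point with $p(u)$ for each neighbor $u$, followed by one time point with $q(u)$ for each neighbor $u$.

A query $(u,u')$ is *positive* if some segment contains both $p(u)$ and $q(u')$. The graph has a triangle exactly when some query is positive. A time point without tuples is *idle*, and $\mathit{sep}$ is a nullary predicate.

Each stream below has $O(m)$ messages with $b=O(\log m)$, and it can be constructed in time $O(m\log m)$. The prefix $\downarrow x.\downarrow y$ freezes the two registers.

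### 7.1 In-order Streams

**Lemma 7.1.** *The lower bound in Theorem 3.5(a) holds.*

*Proof.* We construct a formula and an in-order stream with two properties. At the end of the stream, $[\![\cdot]\!]$ gives the formula the value $\mathsf t$ at every positive query. In the refinement that appends only idle time points, the formula is false at all other queries. A prompt monitor then outputs $\mathsf t$ for some query exactly when the graph has a triangle.

*A tight connective.* Suppose that it is $\mathsf U_I$, so that $(0,1)\subseteq I$. Take

$$\downarrow x.\downarrow y.\ \mathsf t\ \mathsf U_I\,\big(p(x)\wedge(\neg\mathit{sep}\ \mathsf U_I\ q(y))\big).$$

Within $(0,1)$, place the queries and then the segments, separated by time points with $\mathit{sep}$. The right operand of the outer until holds exactly at an occurrence of $p(x)$ that is followed by $q(y)$ in the same segment. This gives both properties. For $\mathsf S_I$, reflect the formula and the timestamps.

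*A window and an unbounded connective.* With left operand $\mathsf t$ if necessary, the unbounded connective provides $O=\lozenge_K$ or $O=\blacklozenge_K$ with $K$ unbounded. Our formula is $\downarrow x.\downarrow y.\,O\chi$, where $\chi$ will hold somewhere exactly when a segment contains $p(x)$ and $q(y)$. We place the queries before all segments if $O=\lozenge_K$ and after them otherwise, at a distance greater than $\inf K$.

Suppose that the window is a future connective. For a past connective, reflect $\chi$ and the sequence of segments. Let $I$ be its interval, let $l=\inf I$, and let $c$ be the largest finite endpoint of $I$. Choose origins $o_v$ that are $2c+2$ apart. Put $\mathit{sep}$ at $o_v$, and put the $p$-events of $v$ in $o_v+(0,\frac14)$.

- If $I$ is not a singleton, put the $q$-events in $o_v+l+(\frac14,\frac12)$. Their distances from the $p$-events of the same segment lie in $(l,l+\frac12)\subseteq I$. For bounded $I$, take $\chi=p(x)\wedge\lozenge_Iq(y)$, which cannot reach another segment. For unbounded $I$, the window is $\mathsf U_I$, and we take $\chi=p(x)\wedge(\neg\mathit{sep}\ \mathsf U_I\ q(y))$.
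- If $I=\{l\}$, the window is $\mathsf U_I$ and $l\ge1$. Put the $q$-events in $o_v+(\frac14,\frac12)$ and an idle time point at $o_v+l$. Take
$$\chi=\mathit{sep}\wedge\neg(\neg p(x)\ \mathsf U_I\ \mathsf t)\wedge\neg(\neg q(y)\ \mathsf U_I\ \mathsf t).$$

In each case, $\chi$ has the required meaning. At a positive query, its truth is witnessed within one completely known segment, so $[\![\cdot]\!]$ yields $\mathsf t$. ∎

### 7.2 Out-of-order Streams

Inside a gap, the next time point can lie anywhere up to the end of the gap. A step thus behaves like a window whose extent is determined by the missing messages. A jump transfers this window to a part of the stream where the data is known.

**Lemma 7.2.** *The lower bound in Theorem 3.5(b) holds.*

*Proof.* Let $\odot$ be a step in $\mathcal O$. A jump in $\mathcal O$ provides $\Delta=\lozenge_{\{c\}}$ or $\Delta=\blacklozenge_{\{c\}}$ with $c\ge1$. Let $\epsilon=1$ in the first case and $\epsilon=-1$ in the second. Take

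$$\varphi=\ \downarrow x.\downarrow y.\ \Delta\odot\Delta\chi,\qquad\text{where }\chi=\Delta p(x)\wedge\odot\Delta q(y).$$

For $j=0,\dots,3$, let $o_j=4c+j\epsilon c$, and call $o_j+[0,\frac12]$ *layer* $j$. The time at *offset* $a$ in this layer is $o_j+a$ if $\odot=\bigcirc$, and $o_j+\frac12-a$ if $\odot=\bullet$. Thus $\Delta$ leads to the same offset in the following layer, and $\odot$ leads toward larger offsets. Choose $\frac14=a_1<\dots<a_{k+1}=\frac12$, and build the following observation.

| Layer | Time points | Gaps |
|---|---|---|
| 0 | the queries, at offsets in $(0,\frac14)$ | none |
| 1 | idle, at offsets $0$ and $\frac12$ | the one between them |
| 2 | idle, at offsets $a_1,\dots,a_{k+1}$ | $(a_v,a_{v+1})$ for each $v$ |
| 3 | the segment of $v$, at offsets in $(a_v,a_{v+1})$ | none |

Add an idle time point at $8c$, after all layers. Remove every bounded gap that the table does not list.

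Suppose that a query is not positive. At the time points of layer 2, both $[\![\Delta p(x)]\!]$ and $[\![\Delta q(y)]\!]$ are $\mathsf f$, because layer 3 has no letter at these offsets. At the gap for $v$, at least one of them is $\mathsf f$, because the segment of $v$ lacks $p(x)$ or $q(y)$. If it is the second, then $[\![\odot\Delta q(y)]\!]$ is also $\mathsf f$ at this gap.

Hence $[\![\chi]\!]$ is $\mathsf f$ at all letters of layer 2, and $[\![\Delta\chi]\!]$ is $\mathsf f$ at all letters of layer 1. It follows that $[\![\odot\Delta\chi]\!]$ is $\mathsf f$ at the gap of layer 1, and that $[\![\varphi]\!]$ is $\mathsf f$ at the query. A prompt monitor must output $\mathsf f$.

Suppose now that the query, at offset $a$, is positive. Let $a'<a''$ be the offsets of $p(x)$ and $q(y)$ in a common segment. Consider a refinement that adds exactly four time points to the bounded gaps: at offsets $a$ and $a'$ in layer 1, and at offsets $a'$ and $a''$ in layer 2. In it, $\varphi$ holds at the query. A sound monitor cannot output $\mathsf f$.

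So the monitor outputs $\mathsf f$ for all queries exactly when the graph is triangle-free. ∎

This completes the proof of Theorem 3.5.

### 7.3 The Role of the Assumptions

**Proposition 7.3.** *Under the triangle hypothesis, Theorem 3.3 fails after any one of the following changes:*

- (a) *dropping guardedness;*
- (b) *allowing arbitrarily many tuples per time point, with $n$ also counting tuples;*
- (c) *requiring the monitor to be observationally sound.*

*Proof.* (a) Take $\downarrow x.\downarrow y.\ \lozenge\downarrow z.(\lozenge e(x,z)\wedge\lozenge e(y,z))$, where $\lozenge=\lozenge_{[0,\infty)}$. After the queries, send for each vertex $v$ a time point whose registers hold $v$, followed by time points with $e(u,v)$ for the neighbors $u$. Conclude as in Lemma 7.1.

(b) Take $\downarrow x.\downarrow y.\ \lozenge(p(x)\wedge q(y))$. After the queries, send each segment as a single time point. Conclude in the same way.

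(c) Take $\downarrow x.\downarrow y.\ \Delta\Delta(\Delta p(x)\wedge\Delta q(y))$ with $\Delta=\lozenge_{\{1\}}$, and use the observation of Lemma 7.2. Under $[\![\cdot]\!]$, the conjunction is $\bot$ at the gap for $v$ if the segment of $v$ contains $p(x)$ and $q(y)$. It is $\mathsf f$ at all other letters of layer 2. So the formula is $\bot$ at positive queries and $\mathsf f$ at the others. An observationally sound and complete monitor distinguishes the two. ∎

In (c), the dense semantics yields $\mathsf f$ at every query, because $p$ and $q$ never occur at the same time. The more informative verdicts are here the cheaper ones to compute.

## 8 Related Work

**Out-of-order monitoring.** The logic, the observations, and the correctness requirements are due to Basin, Klaedtke, and Zălinescu [8]. Their algorithm also handles unguarded formulas and partially known time points. Whenever it splits a gap, it updates every gate that refers to this gap. For (P1), a burst of $n$ unreported large transactions with distinct identifiers therefore costs $\Omega(n^2)$ time, even in order. Klaedtke [13] improves the underlying graph structure and reports substantial speedups, but the measured times with data remain nonlinear in the event rate. Amarilli, Labbe, and Paperman [5] study out-of-order membership for regular languages, without data values or time constraints.

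**Data values.** Monitors for metric first-order temporal logic [7] and parametric trace slicing [16] assume ordered input. They maintain state for individual valuations, and one event can affect many of these. Feng, Lohrey, and Quaas [12] determine complexity classes for path checking with freeze quantifiers. Bojańczyk and Parys [10] evaluate XPath queries with data comparisons in linear time on a static document. Berkholz, Keppeler, and Schweikardt [9] characterize efficient maintenance of conjunctive queries under insertions and deletions by a hierarchy condition on the variables. Our upper bound needs no such condition. It relies instead on the order of time and on the monotone growth of knowledge.

**Techniques.** Guards follow the idea of the guarded fragment [6]. That nonpunctual connectives change their value only boundedly often per time unit goes back to Alur, Feder, and Henzinger [4]. Our window case uses this observation separately for each valuation. Sleeping until one of a few thresholds is crossed is familiar from distributed tracking [11] and range thresholding [15], where the monitored quantities are counters. Lemma 5.1 applies the same principle to moving sets, in a form that can be nested. Witnessing a disequality by a differing bit is folklore.

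## 9 Conclusion

We have classified the sets of connectives for which guarded MTL$^\downarrow$ can be monitored promptly in almost linear time, on streams of complete time points with at most one tuple per predicate. The upper bounds are unconditional, and the matching negative statements assume the triangle hypothesis. Within this classification, reordering makes a difference exactly when steps and jumps are combined.

Several questions remain. Our time bound is amortized, its exponent of $b$ depends on the formula, and we have not implemented the monitor. We do not bound its memory independently of the length of the stream. Finally, the classification concerns sets of connectives rather than individual formulas, and it does not cover next and previous with metric constraints.
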